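# Non-separable composite ℓ₀-ℓ₂ regularization is NP-hard in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangian methods for the composite $\ell_0$-$\ell_2$ model find KKT points. We ask whether a global minimizer can be computed efficiently in the simplest setting, the denoising of an equally spaced signal with a difference operator. We prove that the problem is NP-complete for differences of every order $r\ge1$. For first differences, with free or periodic ends, this holds even when both regularization weights are fixed constants, although the problem is polynomial if either weight is zero. In this case the exponential time hypothesis also excludes running time $2^{o(n)}$ for $n$ samples. It follows that testing a KKT point for global optimality is coNP-hard, that exact dynamic programming can need exponentially many quadratic pieces, and that penalized likelihood detection of mean changes under AR(1) noise is NP-hard.

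**Keywords.** Composite $\ell_0$-$\ell_2$ regularization, global optimization, NP-completeness, trend filtering, change-point detection.

**AMS subject classifications.** 65F22, 68Q17, 90C26, 90C60.

## 1. Introduction

Many signals are both sparse and small after a suitable linear transform $W$. The composite $\ell_0$-$\ell_2$ model uses both properties. For denoising it reads

$$\min_{\mathbf u\in\mathbb R^n}\ E(\mathbf u):=\frac12\|\mathbf u-\mathbf u_0\|^2+\lambda\|W\mathbf u\|_0+\frac\beta2\|W\mathbf u\|^2,\qquad\lambda,\beta>0.\tag{1.1}$$

Ren and Xiao [15] proposed augmented Lagrangian methods with exact multipliers for this model. For $W$ of full row rank, they proved that bounded iterates converge linearly to a KKT point. They view KKT points as a route to the optimal solution. However, minimizing the quadratic part over any prescribed support of $W\mathbf u$ gives a KKT point, so the choice of support remains. Their trend filtering and image smoothing experiments all use one-dimensional differences, where one might expect this choice to be tractable.

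Known hardness results for sparse regression [14], Potts deconvolution [18] and cosparse projection [19] encode a combinatorial problem in a matrix that is part of the input. They do not apply to a fixed difference operator. Indeed, the closest one-dimensional relatives of (1.1) are solvable in polynomial time. These include the Potts model, which has first differences and $\beta=0$ [10], the Mumford–Shah models of every order [17], and separable $\ell_0$ problems with a tridiagonal Hessian [12]. In each of them a break divides the signal into independent parts.

In (1.1) the two sides of a break stay coupled. The same coupling occurs in the sparse Hodrick–Prescott filter [11] and in the detection of mean changes under AR(1) noise [4, 16]. Coupled problems can be solved exactly by dynamic programming with piecewise quadratic value functions [5, 16, 20]. For second differences and $\beta=0$, the papers [5, 20] left the worst-case complexity open. We know of no earlier hardness result for (1.1) with a one-dimensional difference operator.

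In this paper we show that (1.1) is NP-complete for every order of differences.

- For first differences, there is an integer $\beta_0$ such that the problem is NP-complete for each fixed multiple $\beta$ of $\beta_0$ and each fixed rational $\lambda>0$. Under the exponential time hypothesis (ETH), enumerating all supports is optimal up to the constant in the exponent (Theorem 3.5).
- For each order $r\ge2$, the problem is NP-complete when $\beta$ is part of the input (Theorem 3.9).

In the first result the signal is the only place to store an instance. The obstacle is that moving a jump changes the curvature of the value function, and this change masks the exponentially weak interaction between distant jumps. We remove it with two jump patterns that have exactly the same effect on the curvature. We then construct data for which these are the only competitive patterns.

Several tools are classical: the Riccati recursion, the diagonal splitting used in perspective reformulations [6], and Prouhet–Tarry–Escott sets. Coincidences between products of unipotent $2\times2$ matrices, which underlie our two patterns, are studied in [3].

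We write $[n]=\{1,\dots,n\}$ and $\mathbf e_i$ for a coordinate vector. The matrix $D_r\in\mathbb R^{(n-r)\times n}$ takes forward differences of order $r$, and $D_1^\circ\in\mathbb R^{n\times n}$ is the circulant first difference. The vector $\mathbf x|_S$ equals $\mathbf x$ on $S$ and zero elsewhere. The jump of a step function at $x$ is $[u]_x=u(x+)-u(x-)$. The decision version of (1.1) asks whether $\min E\le\tau$, for rational data written in binary. It belongs to NP, since one can guess a support and solve a linear system.

Section 2 describes the two reductions, and Section 3 proves them correct. Section 4 gives three applications. Section 5 discusses the limits of the results.

## 2. Reductions from subset sum

An instance of SUBSET SUM consists of positive integers $a_1,\dots,a_m,T$, with $m\ge2$. Deciding whether some subset of the $a_j$ sums to $T$ is NP-complete [7]. Put $M=T+\sum_ja_j$.

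Both reductions first produce real data, which can be evaluated to any precision in polynomial time. The optimal values of yes-instances and no-instances will be separated by computable levels whose distance is at least $2^{-\mathrm{poly}(m,\log M)}$. For fixed $\mathbf u$, the function $\sqrt{2E(\mathbf u)}$ is 1-Lipschitz in $\mathbf u_0$. Hence so is $\sqrt{2\min E}$, which is at most $\|\mathbf u_0\|$. Rounding the data and the midpoint of the two levels to polynomially many bits therefore gives an equivalent rational instance. We omit this step below.

Throughout, $\theta=\sqrt{2\lambda/\beta}$.

### 2.1. Reduction for first differences

We measure length in units of $\beta$ samples. Let $g$ be a step function on an interval, and let the *forces* $b_x$ be real numbers that vanish for all but finitely many $x$. For a step function $u$ and a finite set $S$ containing its jumps, define

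$$\mathcal E(S,u)=\frac12\int(u-g)^2+\sum_{x\in S}\Big(\frac12[u]_x^2-b_x[u]_x+\frac12\Big).\tag{2.1}$$

Suppose that the interval is $[0,n/\beta]$ and that all jumps and forces lie in $\beta^{-1}\mathbb Z$. Identify step functions with vectors in $\mathbb R^n$, and set

$$\mathbf u_0=\theta(\mathbf g+\beta D_1^\top\mathbf b).\tag{2.2}$$

If $W=D_1$ and $S$ is the jump set of $u$, expanding the square gives

$$E(\theta\mathbf u)=2\lambda\,\mathcal E(S,u)+\tfrac12\|\mathbf u_0\|^2-\tfrac12\theta^2\|\mathbf g\|^2.\tag{2.3}$$

Adding a point without a jump to $S$ only increases $\mathcal E$. It is therefore enough to design $g$ and $b$ and to minimize over pairs $(S,u)$.

**The block.** Let $\varepsilon>0$ be a small rational constant, to be fixed in Lemma 3.3. Put

$$\delta=\varepsilon^3,\quad v_*=\frac5{12},\quad\pi_1=\frac{1+3\delta}{4+3\delta},\quad\pi_2=\frac{1+2\delta}{3+2\delta},\quad\rho=(4+3\delta)\Big(\frac32+\delta\Big)>6.$$

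A block $[0,\Lambda]$ consists of nine consecutive intervals $I_0,J_1,I_1,J_2,I_2,J_3,I_3,J_4,I_4$. Each $J_i$ has length $\delta$, and

$$(|I_0|,\dots,|I_4|)=\Big(\frac1{12},\ \frac12-\delta,\ \frac12-\pi_2,\ \pi_2-\pi_1-\delta,\ \frac5{12}-\pi_2\Big).\tag{2.4}$$

Up to $O(\delta)$ these lengths are $(\frac1{12},\frac12,\frac16,\frac1{12},\frac1{12})$, so we may assume that all exceed $\frac1{20}$. Let $g=\varepsilon$ on $I_1\cup I_2\cup I_3$ and $g=0$ elsewhere. The two intended jump sets are

$$A=\partial J_1\cup\partial J_4,\qquad B=\partial J_2\cup\partial J_3 .$$

Each describes two narrow spikes with a plateau between them. On a block we use the quadratic form

$$Q(u)=\int_0^\Lambda u^2+\sum_x[u]_x^2+v_*\big(u(0)^2-u(\Lambda)^2\big).$$

**The forces.** A block has two *offsets* $\alpha^A,\alpha^B\in[-\delta,\delta]$. Put $\sigma_A=1-\varepsilon^2/8$ and $\sigma_B=1-99\varepsilon^2/32$. For $S\in\{A,B\}$, let $u^S$ have jumps in $S$ and consecutive values

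$$0,\qquad\frac c2+\sigma_S,\qquad c,\qquad\frac{c+\alpha^S}2+\sigma,\qquad\alpha^S,$$

where $c\in\mathbb R$ and $\sigma\in[0,2]$ solve

$$\int_0^\Lambda(u^S-g)=v_*\alpha^S,\qquad Q(u^S)=\int_0^\Lambda g^2+4.\tag{2.5}$$

Lemma 3.2 shows that a solution exists. Define

$$b_x=[u^S]_x-\int_0^x(u^S-g)\qquad(x\in S),\tag{2.6}$$

and let $b_x=0$ outside $A\cup B$.

**Algorithm 2.1** (instance for $W=D_1$ or $D_1^\circ$).

- **Step 0.** Take $\varepsilon$ and $\gamma$ from Lemma 3.3. Let $\beta_0$ be a common denominator of $\delta$ and the lengths (2.4), and fix a positive multiple $\beta$ of $\beta_0$. Let $\eta$ be the largest power of $\frac12$ such that $\bar\alpha:=\eta\rho^{m+1}M$ satisfies $\bar\alpha\le\delta$ and $4(m+1)\bar\alpha^2\le\gamma$.
- **Step 1.** For $j\in[m]$, put $\alpha_j^A=0$ and $\alpha_j^B=\eta\rho^ja_j$. Put $\alpha_{m+1}^A=\alpha_{m+1}^B=-\eta\rho^{m+1}T$.
- **Step 2.** Start with an interval of length 1 on which $g$ and $b$ vanish. Append $m+1$ blocks with these offsets.
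- **Step 3.** Output the signal (2.2).

This signal has length $n=O(m)$ and bounded entries.

### 2.2. Reduction for higher-order differences

Fix $r\ge2$. Let $W=D_r$, $N=n-r$ and $G=(WW^\top)^{-1}$. For $\mathbf b\in\mathbb R^N$, take $\mathbf u_0=\theta\beta W^\top\mathbf b$. Since

$$\mathbf y^\top G\mathbf y=\min\{\|\mathbf u\|^2:W\mathbf u=\mathbf y\},\tag{2.7}$$

we have $\min E=\frac12\|\mathbf u_0\|^2+2\lambda\min_{S\subseteq[N]}\Phi(S)$, where

$$\Phi(S)=\frac{|S|}2+\min_{\operatorname{supp}\mathbf y\subseteq S}\Big\{\frac12\|\mathbf y\|^2+\frac1{2\beta}\mathbf y^\top G\mathbf y-\mathbf b^\top\mathbf y\Big\}.$$

The *moments* of $\mathbf y$ are the numbers $\sum_tt^ky_t$ for $0\le k<2r$. Lemma 3.6 provides a fixed nonzero pattern $\mathbf d\in\{0,\pm1\}^K$ with two properties:

- (P1) All moments of $\mathbf d$ vanish.
- (P2) No nonempty proper subset $S$ of $\operatorname{supp}\mathbf d$ satisfies $\sum_{t\in S}d_t=\sum_{t\in S}td_t=0$.

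The constants $C_1$ and $C_2$ below depend only on $r$.

**Algorithm 2.2** (instance for $W=D_r$).

- **Step 0.** Divide $[N]$ into $m$ windows of length $K$, separated and flanked by gaps of length $\ell=C_1m$. Let $\mathbf d_j$ be the copy of $\mathbf d$ in window $j$, and put $q=\mathbf d_1^\top G\mathbf d_1$.
- **Step 1.** Using Lemma 3.7, compute $\omega>0$ and vectors $\mathbf k_j$ with supports in $\operatorname{supp}\mathbf d_j$ such that
$$\mathbf k_j^\top\mathbf d_j=0,\qquad\|\mathbf k_j\|\le1/M,\qquad\mathbf k_i^\top G\mathbf k_j=\omega\quad(i\ne j).\tag{2.8}$$
Choose an integer $\beta\ge C_2m(1+\|G\|)^2(1+1/\omega)$ of polynomial bit length.
- **Step 2.** Find $s_j\in[0,q]$ such that $\mathbf h_j=a_j\mathbf k_j+s_j\mathbf d_j$ satisfies
$$\mathbf h_j^\top\mathbf d_j-\frac q2-\frac{\|\mathbf h_j\|^2}{2\beta}+\frac{\mathbf h_j^\top G\mathbf h_j}{2\beta^2}=\frac{\omega(a_j^2-2a_jT)}{2\beta^2}.\tag{2.9}$$
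- **Step 3.** Put $\mathbf w=\sum_j\big((G\mathbf d_j)|_{\operatorname{supp}\mathbf d_j}-\mathbf h_j\big)$ and $\mathbf b=\sum_j\mathbf d_j+\mathbf w/\beta$. Output $\beta$ and $\mathbf u_0=\theta\beta W^\top\mathbf b$.

## 3. Complexity analysis

### 3.1. Solution of the block subproblem

In this subsection $\mathcal E$ refers to one block. The constants in $O(\cdot)$ are absolute, and in particular do not depend on the offsets. We first show that the patterns $A$ and $B$ transmit information in the same way.

**Lemma 3.1.** *Let $S\in\{A,B\}$. Every $u$ with jumps in $S$ satisfies*

$$Q(u)\ge\frac{(u(\Lambda)-\rho u(0))^2}{4\rho^2}.$$

*For each prescribed value of $u(0)$, one such function has $Q(u)=0$.*

*Proof.* We sweep from left to right, carrying a term $v\,u(x)^2$ that starts with $v=v_*$. Adding the integral over a constant piece increases $v$ by the length of that piece. At a jump from $z$ to $z'$, we use

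$$vz^2+(z'-z)^2=\frac v{1+v}z'^2+\frac{(z'-(1+v)z)^2}{1+v}$$

and replace $v$ by $v/(1+v)$. By (2.4), the coefficient evolves as follows:

$$A:\quad v_*\to\tfrac12\xrightarrow{J_1}\pi_1\to1\xrightarrow{J_4}\pi_2\to v_*,$$

$$B:\quad v_*\to1\xrightarrow{J_2}\pi_2\to\tfrac12\xrightarrow{J_3}\pi_1\to v_*.$$

In both cases the last term cancels $-v_*u(\Lambda)^2$. Let $z_0,\dots,z_4$ be the values of $u$, and let $v_i$ be the coefficient just before jump $i$. Then

$$Q(u)=\sum_{i=1}^4\frac{(z_i-(1+v_i)z_{i-1})^2}{1+v_i}.$$

For either pattern, the $v_i$ are $\frac12,\frac13+\delta,1,\frac12+\delta$ in some order. Hence $\prod_i(1+v_i)=\rho$, and

$$z_4-\rho z_0=\sum_i\big(z_i-(1+v_i)z_{i-1}\big)\prod_{k>i}(1+v_k).$$

The Cauchy–Schwarz inequality gives the bound. Taking $z_i=(1+v_i)z_{i-1}$ gives $Q(u)=0$. ∎

Next we evaluate the energy of the two patterns. Let $b_i^-$ and $b_i^+$ be the forces at the left and right ends of $J_i$. Put

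$$(f_1,\dots,f_4)=\Big(\frac12,\frac{11}4,-\frac73,-\frac12\Big),\qquad(\mu_1,\dots,\mu_4)=\Big(\frac14,\frac{99}{16},\frac{21}4,\frac14\Big).$$

**Lemma 3.2.** *For small $\varepsilon$, the system (2.5) has a solution, and*

$$\frac{b_i^-+b_i^+}2=\varepsilon f_i+O(\delta),\qquad\frac{(b_i^--b_i^+)^2}4=1-\varepsilon^2\mu_i+O(\delta).\tag{3.1}$$

*If $S\in\{A,B\}$ and $u$ has jumps in $S$, then*

$$\mathcal E(S,u)=\frac12Q(u-u^S)+\frac{v_*}2\big(u(\Lambda)^2-u(0)^2\big)\ \ge\ -2(\alpha^S)^2.\tag{3.2}$$

*Proof.* The plateau has length $\ell_S+O(\delta)$, where $\ell_A=\frac34$ and $\ell_B=\frac16$. The first equation in (2.5) makes $c$ an affine function of $\sigma$. For $\sigma\in[0,2]$ it gives $c=\varepsilon h_S+O(\delta)$, with $h_A=1$ and $h_B=\frac92$. The second equation is then a quadratic in $\sigma$ of the form

$$2\sigma_S^2+2\sigma^2+(1+\ell_S)h_S^2\varepsilon^2=4+\tfrac34\varepsilon^2+O(\delta).$$

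The difference of its two sides changes sign on $[0,2]$, so it has a root there.

The number $(1+\ell_S)h_S^2-\frac34$ equals $1=2(\mu_1+\mu_4)$ for $A$, and $\frac{183}8=2(\mu_2+\mu_3)$ for $B$. Thus, if $J_i$ and $J_k$ are the first and second spikes of $S$,

$$\sigma_S^2=1-\varepsilon^2\mu_i+O(\delta),\qquad\sigma^2=1-\varepsilon^2\mu_k+O(\delta).$$

The jumps of $u^S$ are $c/2\pm\sigma_S$ and $(\alpha^S-c)/2\pm\sigma$. Up to $O(\delta)$, the integral in (2.6) equals $0,-\varepsilon/2,\varepsilon/12,0$ at $J_1,J_2,J_3,J_4$, respectively. This proves (3.1).

On functions with jumps in $S$, consider the quadratic

$$\mathcal E(S,u)+\frac{v_*}2\big(u(0)^2-u(\Lambda)^2\big)=\frac12Q(u)-\int gu-\sum_{x\in S}b_x[u]_x+\frac12\int g^2+2.$$

By (2.6), its derivative at $u^S$ vanishes in the directions $\mathbf 1_{[0,x)}$, $x\in S$. By the first equation in (2.5), it also vanishes in the constant direction. These five directions span the space, so $u^S$ is stationary. The value at $u^S$ is therefore $-\frac12Q(u^S)+\frac12\int g^2+2=0$. This proves the identity in (3.2).

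Finally, write $e=u-u^S$ and $\alpha=\alpha^S$. The identity becomes

$$\mathcal E(S,u)=\frac12\int e^2+\frac12\sum_x[e]_x^2+v_*\alpha e(\Lambda)+\frac{v_*}2\alpha^2\ge\frac{e(\Lambda)^2}{40}+v_*\alpha e(\Lambda)\ge-2\alpha^2.\qquad∎$$

We now exclude every other jump set, with any number of jumps in any positions.

**Lemma 3.3.** *There are rational constants $\varepsilon>0$ and $\gamma\in(0,\frac12]$ such that $\mathcal E(S,u)\ge\gamma$ for all offsets in $[-\delta,\delta]$, all finite sets $S\subset(0,\Lambda)$ other than $A$ and $B$, and all $u$ with jumps in $S$.*

*Proof.* A point $x\in S$ contributes $\frac12([u]_x-b_x)^2+\frac12(1-b_x^2)$ to (2.1). By (3.1), $|b_x|=1+O(\varepsilon)$ on $A\cup B$. There are three cases.

*Case 1: $S\not\subseteq A\cup B$.* Then $\mathcal E\ge\frac12-O(\varepsilon)$.

*Case 2: $S\subseteq A\cup B$ contains exactly one endpoint $x$ of some $J_i$.* Let $z$ and $z'$ be the values of $u$ on $I_{i-1}$ and $I_i$. Then $[u]_x=z'-z$, and

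$$\mathcal E\ge\tfrac1{40}\big((z-O(\varepsilon))^2+(z'-O(\varepsilon))^2\big)+\tfrac12(z'-z-b_x)^2-O(\varepsilon).$$

For small $\varepsilon$, this exceeds a positive constant.

*Case 3: $S=\bigcup_{i\in P}\partial J_i$ for some $P\subseteq[4]$.* Write $u=\varepsilon c_j$ on $I_j$, and put

$$\mathbf z=\mathbf c-(0,1,1,1,0),\qquad y_i=c_i-c_{i-1}.$$

Thus $y_i=0$ for $i\notin P$. For $i\in P$, the two jumps at $J_i$ sum to $\varepsilon y_i$. Minimizing over their difference shows that they contribute at least

$$\frac{\varepsilon^2y_i^2}4-\frac{b_i^-+b_i^+}2\varepsilon y_i+1-\frac{(b_i^--b_i^+)^2}4.$$

Discard the integrals over the $J_i$. Since $\delta=\varepsilon^3$, (3.1) gives

$$\varepsilon^{-2}\mathcal E\ge F_P(\mathbf c)-O(\varepsilon)(1+\|\mathbf c\|^2),\tag{3.3}$$

where

$$2F_P(\mathbf c)=\frac{z_0^2}{12}+\frac{z_1^2}2+\frac{z_2^2}6+\frac{z_3^2}{12}+\frac{z_4^2}{12}+\sum_{i\in P}\Big(\frac{y_i^2}2-2f_iy_i+2\mu_i\Big).$$

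Because $y_2=z_2-z_1$ and $y_3=z_3-z_2$, we have

$$\frac{z_1^2}2+\frac{z_2^2}6+\frac{z_3^2}{12}=\frac{(7z_1+2z_2)^2}{126}+\frac{(7z_3+2z_2)^2}{756}+\frac{y_2^2}9+\frac{y_3^2}{54}.$$

Put $\boldsymbol\kappa=(\frac12,\frac{11}{18},\frac{14}{27},\frac12)$ and $\mathbf y^*=(1,\frac92,-\frac92,-1)$. Then $\kappa_iy_i^*=f_i$ and $\kappa_i(y_i^*)^2=2\mu_i$, so

$$2F_P(\mathbf c)=\frac{z_0^2+z_4^2}{12}+\frac{(7z_1+2z_2)^2}{126}+\frac{(7z_3+2z_2)^2}{756}+\sum_{i\in P}\kappa_i(y_i-y_i^*)^2.$$

Suppose that this vanishes. Then $\mathbf z=(0,-t,\frac72t,-t,0)$ for some $t$, and hence $\mathbf y=(1-t,\frac92t,-\frac92t,t-1)$. Also, $y_i=y_i^*$ on $P$ and $y_i=0$ off $P$. The first coordinate forces $t=0$ or $t=1$. These give $P=\{1,4\}$ and $P=\{2,3\}$, which are the excluded patterns.

For each remaining $P$, the function $F_P$ is thus a positive coercive quadratic on its subspace. It is at least $\kappa(1+\|\mathbf c\|^2)$ for an absolute constant $\kappa>0$. By (3.3), $\mathcal E\ge\kappa\varepsilon^2/2$ for small $\varepsilon$. Fixing such an $\varepsilon$ completes the proof. ∎

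### 3.2. Complexity analysis of Algorithm 2.1

Now $\mathcal E$ refers to the whole signal. Call $S$ *regular* if it consists of one pattern $S_j\in\{A,B\}$ in each block and has no other points. For a regular set, put

$$\Delta(S)=\sum_{j\le m:\ S_j=B}a_j-T.$$

**Lemma 3.4.** *If $S$ is not regular, then $\mathcal E(S,u)\ge\gamma/2\ge\eta^2$. If $S$ is regular, then*

$$\frac{\eta^2\Delta(S)^2}{16\rho^2}\le\min_u\mathcal E(S,u)\le\frac7{24}\eta^2\Delta(S)^2.\tag{3.4}$$

*When $\Delta(S)=0$, the minimum is attained by a function that vanishes at both ends.*

*Proof.* If $S$ is not regular, then either some block has a pattern other than $A$ or $B$, or some point of $S$ lies outside the interiors of the blocks. The first costs at least $\gamma$ by Lemma 3.3, and the second costs at least $\frac12\ge\gamma$. By (3.2), the blocks with pattern $A$ or $B$ together contribute at least $-2(m+1)\bar\alpha^2\ge-\gamma/2$. All other terms are nonnegative. The bound $\gamma/2\ge\eta^2$ follows from Step 0.

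Let $S$ be regular. Write $\phi_0$ for the value of $u$ on the initial interval, and $\phi_j$ for its value at the end of block $j$. On that block, put $e_j=u-u^{S_j}$ and $\alpha_j=\alpha_j^{S_j}$. The boundary terms in (3.2) telescope, giving

$$\mathcal E(S,u)=\frac7{24}\phi_0^2+\frac5{24}\phi_{m+1}^2+\frac12\sum_{j=1}^{m+1}Q(e_j).\tag{3.5}$$

The end values of $e_j$ are $\phi_{j-1}$ and $\phi_j-\alpha_j$. With $r_j=\phi_j-\alpha_j-\rho\phi_{j-1}$, Lemma 3.1 yields

$$\mathcal E(S,u)\ge\frac1{8\rho^2}\Big(\phi_0^2+\phi_{m+1}^2+\sum_jr_j^2\Big).$$

Moreover,

$$\eta\Delta(S)=\sum_j\rho^{-j}\alpha_j=\rho^{-m-1}\phi_{m+1}-\phi_0-\sum_j\rho^{-j}r_j.$$

The squares of the coefficients on the right sum to less than 2. The Cauchy–Schwarz inequality now gives the lower bound.

For the upper bound, take $\phi_0=-\eta\Delta(S)$ and successively choose $e_j$ with $Q(e_j)=0$. Then every $r_j$ vanishes, so $\phi_{m+1}=0$. ∎

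We can now state our first main result.

**Theorem 3.5.** *There is a positive integer $\beta_0$ with the following property. Fix a positive multiple $\beta$ of $\beta_0$ and a rational $\lambda>0$, and let $W=D_1$ or $W=D_1^\circ$. Then the decision version of (1.1) is NP-complete. Unless ETH fails, it cannot be solved in time $2^{o(n)}$, even for bounded signals with $O(n)$ bits per sample.*

*Proof.* Let $W=D_1$. By Lemma 3.4, the minimum of $\mathcal E$ is zero for a yes-instance and at least $\eta^2/(16\rho^2)$ for a no-instance. Regular sets lie in $\beta^{-1}\mathbb Z$, so (2.3) transfers this gap to $E$. Since $\log(1/\eta)=O(m+\log M)$, the reduction is polynomial.

Replacing $D_1$ by $D_1^\circ$ adds a nonnegative term that vanishes when $u_1=u_n$. By the last assertion of Lemma 3.4, both bounds remain valid.

The standard reduction from 3-SAT turns a formula with $k$ variables and clauses in total into $O(k)$ integers of $O(k)$ bits. Algorithm 2.1 then produces $O(k)$ samples of $O(k)$ bits. By the sparsification lemma [9], ETH excludes time $2^{o(k)}$. ∎

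### 3.3. Complexity analysis of Algorithm 2.2

In this subsection, constants depend only on $r$. We begin with the pattern $\mathbf d$.

**Lemma 3.6.** *For every $r\ge2$, there is a nonzero pattern satisfying* (P1) *and* (P2).

*Proof.* Put $\nu=r(2r-1)$. Let $J_s(H)$ count the pairs $\mathbf x,\mathbf y\in[H]^s$ with

$$\sum_ix_i^k-\sum_iy_i^k=0\qquad(1\le k<2r).$$

The vector of power sums takes $O(H^\nu)$ values. By the Cauchy–Schwarz inequality, $J_s(H)\ge c_sH^{2s-\nu}$ for some $c_s>0$. Vinogradov's mean value theorem [2] gives $J_s(H)=O(H^{2s-\nu+1/2})$ for each fixed $s\ge\nu$. By Cauchy–Schwarz again, this upper bound also holds for arbitrary right-hand sides.

Take $s=2\nu$. Call a solution degenerate if two entries on the same side coincide, or if some $j$ entries of $\mathbf x$ and $j$ entries of $\mathbf y$ have equal sums, where $1\le j\le\nu$. In either case, some group of $j\le\nu$ variables from each side satisfies a nontrivial linear equation. This group has $O(H^{2j-1})$ possible values. The remaining variables then have $O(H^{2(s-j)-\nu+1/2})$ possible values.

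There are thus $O(H^{2s-\nu-1/2})$ degenerate solutions, so a nondegenerate one exists for large $H$. Let $\mathbf d$ equal $1$ on its $x_i$ and $-1$ on its $y_i$. Then (P1) holds. If a set violated (P2), so would its complement in the support, and the smaller of the two would make the solution degenerate. ∎

For $r=2$, one may take $+1$ on $\{1,10,12,23\}$ and $-1$ on $\{3,5,16,22\}$.

Up to sign, $WW^\top$ is the Toeplitz matrix of the centered difference of order $2r$. If the moments of $\mathbf z$ vanish, its generating polynomial is divisible by $(1-x)^{2r}$. Consequently:

(L) *If $\mathbf z$ is supported in a window and its moments vanish, then $G\mathbf z$ is supported in that window.*

The same argument shows that the vectors $G\mathbf d_j$ are translates of one fixed vector. In particular, $\mathbf d_j^\top G\mathbf d_j=q$ is a positive constant.

**Lemma 3.7.** *Vectors satisfying (2.8) can be computed in polynomial time.*

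*Proof.* The polynomial

$$p(t)=\prod_{i=0}^{r-1}(t+i)\prod_{i=1}^{r-1}(N+i-t)$$

has degree $2r-1$. It vanishes at $1-r,\dots,0$ and at $N+1,\dots,N+r-1$. Its restriction to $[N]$ is therefore a nonzero multiple of $G\mathbf e_N$. Since $p(1)\ne0$, we get $G_{1N}\ne0$.

Let $t_j$ be the $r$-th index of window $j$. Let $\boldsymbol\xi_j$ agree with $G\mathbf e_N$ up to $t_j$, and with $\operatorname{sign}(G_{1N})G\mathbf e_1$ after $t_j$. By (P1), $\mathbf d$ has more than $2r$ nonzero entries, so $K>2r$. The vector $WW^\top\boldsymbol\xi_j$ is supported on the first $2r$ indices of window $j$.

Solving a Vandermonde system gives a vector $\mathbf k_j$ on $\operatorname{supp}\mathbf d_j$ with the same moments as $WW^\top\boldsymbol\xi_j$. Subtracting a multiple of $\mathbf d_j$ preserves these moments and gives $\mathbf k_j^\top\mathbf d_j=0$. By (L), $G\mathbf k_j=\boldsymbol\xi_j$ outside window $j$. Hence, for $i<j$,

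$$\mathbf k_i^\top G\mathbf k_j=\mathbf k_i^\top G\mathbf e_N=(\boldsymbol\xi_i)_N=|G_{1N}|.$$

Multiplying all the $\mathbf k_j$ by one small positive rational gives (2.8). ∎

Step 2 is also well defined. For $s_j\in[0,q]$ we have $\|\mathbf h_j\|=O(1)$, and (2.8) gives $\omega M^2\le\|G\|$. For large $C_2$, the terms of (2.9) that contain $\beta$ have total magnitude below $q/2$. The remaining expression is $s_j\|\mathbf d\|^2-q/2$, so there is a root in $[0,q]$. The vector $\mathbf w$ has $O(m)$ nonzero entries, each bounded independently of $C_1$ and $C_2$.

**Lemma 3.8.** *Let $C_1$ and $C_2$ be sufficiently large. If $S=\bigcup_{j\in P}\operatorname{supp}\mathbf d_j$ for some $P\subseteq[m]$, then*

$$\Phi(S)=\frac\omega{2\beta^3}\Big[\Big(\sum_{j\in P}a_j-T\Big)^2-T^2-\vartheta\Big],\qquad0\le\vartheta\le\frac14.\tag{3.6}$$

*Every other set $S$ has $\Phi(S)>0$.*

*Proof.* Let $\mathcal C=\bigcup_j\operatorname{supp}\mathbf d_j$. If $S\not\subseteq\mathcal C$, dropping the term with $G$ gives

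$$\Phi(S)\ge\frac12\sum_{t\in S}(1-b_t^2)\ge\frac12-O(m/\beta)>0.$$

Suppose that $S\subseteq\mathcal C$. Put $\mathbf x=(\sum_j\mathbf d_j)|_S$ and $\mathbf h=(G\mathbf x-\mathbf w)|_S$. Let $G_S$ be $G$ with the rows and columns outside $S$ set to zero. Expanding around $\mathbf y=\mathbf x$ and minimizing gives

$$\Phi(S)=\frac1\beta\Big(\frac12\mathbf x^\top G\mathbf x-\mathbf w^\top\mathbf x\Big)-\frac1{2\beta^2}\mathbf h^\top(I+G_S/\beta)^{-1}\mathbf h.\tag{3.7}$$

First assume that $S$ contains a nonempty proper part of some $\operatorname{supp}\mathbf d_j$. Any solution of $W\mathbf u=\mathbf x$ agrees with polynomials $p_-$ and $p_+$ of degree less than $r$ on the gaps before and after window $j$. They satisfy

$$p_+(s)-p_-(s)=\sum_{t\text{ in window }j}x_t\binom{s-t-1}{r-1}.$$

This polynomial is integer-valued, and it is nonzero by (P2). Its sum of squares over the right gap is therefore at least $\ell-r$.

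For large $\ell$, equivalence of norms on polynomials of degree less than $r$ bounds the norm of $p_-$ on the right gap by a constant times its norm on the left gap. By (2.7), it follows that $\mathbf x^\top G\mathbf x\ge c\ell$ for a constant $c>0$. Also, $|\mathbf w^\top\mathbf x|=O(m)$ and $\|\mathbf h\|^2=O(m(1+\|G\|)^2)\le\beta$. Thus (3.7) is positive for large $C_1$.

It remains to treat $S=\bigcup_{j\in P}\operatorname{supp}\mathbf d_j$. By (L) and (2.8),

$$\mathbf h=\sum_{j\in P}\mathbf h_j,\qquad\frac12\mathbf x^\top G\mathbf x-\mathbf w^\top\mathbf x=\sum_{j\in P}\Big(\mathbf h_j^\top\mathbf d_j-\frac q2\Big),\qquad\mathbf h_i^\top G\mathbf h_j=\omega a_ia_j\quad(i\ne j).$$

Write $(I+G_S/\beta)^{-1}=I-G_S/\beta+R$, where $0\preceq R\preceq\|G\|^2\beta^{-2}I$. Substituting this and (2.9) into (3.7) gives

$$\Phi(S)=\frac\omega{2\beta^3}\Big[\sum_{j\in P}(a_j^2-2a_jT)+\sum_{i,j\in P,\ i\ne j}a_ia_j\Big]-\frac{\mathbf h^\top R\mathbf h}{2\beta^2}.$$

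This is (3.6), with $\vartheta=\beta\mathbf h^\top R\mathbf h/\omega=O(m\|G\|^2/(\beta\omega))\le\frac14$. ∎

**Theorem 3.9.** *Fix $r\ge2$ and a rational $\lambda>0$. For $W=D_r$, the decision version of (1.1), with $\beta$ part of the input, is NP-complete.*

*Proof.* Algorithm 2.2 has $n=O(m^2)$ and runs in polynomial time. By Lemma 3.8, the number $2\beta^3\omega^{-1}\min_S\Phi(S)$ is at most $-T^2$ for a yes-instance. It is at least $-T^2+\frac34$ for a no-instance. ∎

## 4. Applications

In this section $W=D_1$, and $\beta$ and $\lambda$ are fixed as in Theorem 3.5.

### 4.1. KKT points and dynamic programming

As in [15], $\mathbf u$ is a KKT point if there is a multiplier $\mathbf z$, vanishing on $\operatorname{supp}(W\mathbf u)$, such that

$$\mathbf u-\mathbf u_0+\beta W^\top W\mathbf u+W^\top\mathbf z=\mathbf 0.$$

**Corollary 4.1.** *Deciding whether a given KKT point of (1.1) is a global minimizer is coNP-hard.*

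*Proof.* Let $L=\lceil4\rho\rceil$. Multiply the items and the target by $L$, add the item $LT+1$, and apply Algorithm 2.1. A regular set that selects only the new item has $\Delta=1$. Every other selection has $\Delta=0$ or $|\Delta|\ge L$. The value $\Delta=0$ occurs exactly when the original instance is a yes-instance.

Two regular sets select only the new item, one for each pattern in the last block. For the rounded data, minimize the quadratic part of $E$ on both supports and keep the better point. It is a KKT point. By Lemma 3.4, its value of $\mathcal E$ lies between $\eta^2/(16\rho^2)$ and $7\eta^2/24$, up to rounding error. Every other jump set with $\Delta\ne0$, and every irregular one, has value at least $\eta^2$. The point is therefore a global minimizer exactly for no-instances. ∎

The exact methods of [5, 16, 20] store the optimal cost of a prefix, as a function of its last fitted value, in the form of a minimum of quadratics. The next bound needs no complexity assumption.

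**Corollary 4.2.** *There are bounded signals of length $n$ for which every such representation for (1.1) has $2^{\Omega(n)}$ quadratics.*

*Proof.* Take $a_j=2^{j-1}$ and omit the last block. Let $V(\phi)$ be the minimum of $\mathcal E$ when the last value is $\phi$. For $|\phi|<\bar\alpha$, irregular sets give at least $\gamma/2>\frac5{24}\phi^2$.

By (3.5) and Lemma 3.1, the function $V(\phi)-\frac5{24}\phi^2$ is nonnegative on this interval. Its zeros are exactly $\eta\rho^mk$ for $k=0,\dots,2^m-1$. Each zero is a strict local minimum. It must be the vertex of one of the stored quadratics after subtraction of $\frac5{24}\phi^2$, so at least $2^m$ quadratics are needed. ∎

### 4.2. Changes in mean under autocorrelated noise

Let $\mathbf y$ be a piecewise constant mean plus stationary Gaussian AR(1) noise with known coefficient $\varphi$ and unit innovation variance. With $\mathbf e=\mathbf y-\mathbf u$, penalized maximum likelihood minimizes

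$$\frac{1-\varphi^2}2e_1^2+\frac12\sum_{t=2}^n(e_t-\varphi e_{t-1})^2+\lambda\|D_1\mathbf u\|_0.\tag{4.1}$$

For $\varphi=0$, this takes $O(n^2)$ operations [10].

**Corollary 4.3.** *Fix a positive multiple $k$ of $\beta_0$, and let $\varphi=1-1/k$. Then minimizing (4.1) is NP-hard. Under ETH, it cannot be done in time $2^{o(n)}$ times a polynomial in the input length.*

*Proof.* Put $\beta=k(k-1)$ and

$$H=I+\beta D_1^\top D_1+(k-1)(\mathbf e_1\mathbf e_1^\top+\mathbf e_n\mathbf e_n^\top).$$

After multiplication by $k^2$, (4.1) becomes

$$\tfrac12(\mathbf u-\mathbf y)^\top H(\mathbf u-\mathbf y)+k^2\lambda\|D_1\mathbf u\|_0.$$

Take $\mathbf u_0$ from Algorithm 2.1 with penalty $k^2\lambda$, and set $\mathbf y=H^{-1}\mathbf u_0$. Up to a computable constant, the objective is $E(\mathbf u)+\frac{k-1}2(u_1^2+u_n^2)$. The added term is nonnegative and vanishes at the solution constructed for a yes-instance. The gap in Theorem 3.5 is therefore preserved. ∎

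## 5. Concluding remarks

The composite $\ell_0$-$\ell_2$ model is NP-hard for one-dimensional differences of every order. The hardness occurs with $W$ of full row rank. For first differences, the quadratic part even has condition number at most the constant $1+4\beta$. Unless P = NP, the guarantees of [15] cannot be strengthened to polynomial-time global optimality for these operators.

The results have two limitations.

First, they concern exact minimization. For first differences, rounding a minimizer to a grid of mesh $h$ creates no jumps and, by stationarity, costs $O((1+\beta)nh^2)$. Every minimizer is also within $\sqrt{2\lambda n}$ of the minimizer of the quadratic part. Dynamic programming on this grid, as in [1], thus achieves additive error $\epsilon\lambda$ in time polynomial in $n$, $\beta$ and $1/\epsilon$. Theorem 3.5 shows that $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$ unless P = NP.

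Second, the constant $\beta_0$ is large, and Theorem 3.9 lets $\beta$ grow with the instance. Our proofs do not cover the particular values of $\beta$ used in [15], or trend filtering with $\beta=0$. We leave open whether the first-order model is polynomially solvable for sufficiently small fixed $\beta>0$.
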